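# Size versus Error in Array Partitioning: Algorithms for SUM Metrics and Their Limits under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of cutting each axis of a $d$-dimensional array into intervals so that the errors of the resulting tiles have the smallest possible sum. For the squared error, this is the construction of V-optimal grid histograms. The method of Muthukrishnan and Suel comes within a factor $\beta>1$ of the optimal error using about $d\beta/(\beta-1)$ times the prescribed number of intervals per axis. We remove the factor $d$ for the squared error and for relative entropy. For every superadditive error measure and fixed $d\ge2$, we also achieve a factor $1+\epsilon$ with $O(\epsilon^{1-d})$ times the prescribed number of tiles, in place of $O(\epsilon^{-d})$.

Assuming the Small Set Expansion Hypothesis and P $\ne$ NP, we prove three lower bounds for the squared error. No factor smaller than $\beta/(\beta-1)$ is achievable in all dimensions. The bound $O(\epsilon^{1-d})$ is optimal up to a factor $O(\log^d(1/\epsilon))$. Without additional intervals, the best approximation ratio is exactly $d$. Assuming only P $\neq$ NP, we rule out an approximation scheme in two dimensions.

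## 1 Introduction

A grid is one of the simplest summaries of multi-dimensional data. Each axis is divided into intervals, and the data in each product of intervals, or *tile*, is replaced by a single value. Finer grids lose less information but take more space. Since finding the best grid of a given size is NP-hard, the basic question is how much additional space an efficient algorithm needs in order to compete with it. Two examples show where this question arises.

**Example 1 (Histograms):** *A query optimizer summarizes the joint frequencies of $d$ attributes by storing one average per tile. The error is the sum of the squared differences between the frequencies and the stored averages. A grid that minimizes this error is called V-optimal.*

**Example 2 (Discretization):** *Two ordered variables with a known joint distribution are to be quantized into $p$ and $q$ levels while losing as little of their mutual information as possible. This loss is again a sum of nonnegative contributions, one from each tile.*

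**Discussion of SUM Metrics:** Muthukrishnan and Suel [18] call objectives of this kind SUM metrics, and refer to the one in Example 1 as SUM-SUM-SQRDEV. In two dimensions, they obtain twice the optimal error with about 16 times as many tiles. Their paper leaves open whether both quantities have to be approximated. It also asks for an inapproximability result for SUM-SUM-SQRDEV, which the authors expected to be at least as hard as minimizing the maximum load, where ratios below 2 are NP-hard. Finally, it asks for lower bounds on the number of tiles and for stronger lower bounds in higher dimensions.

We answer these questions for SUM-SUM-SQRDEV under the Small Set Expansion Hypothesis (SSEH). The earlier trade-off turns out not to be the right one, either in high dimensions or at high accuracy, and we give better algorithms in both cases.

## 2 Problem Definition

**Tiles and Partitionings:** The input is an $n_1\times\dots\times n_d$ array $A$ of $N$ nonnegative rationals, where $d\ge2$ and all $n_i\geq 2$. A *divider* $u\in\{1,\dots,n_i-1\}$ on axis $i$ separates index $u$ from index $u+1$. A *partitioning* is a set of dividers, and its tiles are the products of the resulting intervals. A $p_1\times\dots\times p_d$ partitioning has at most $p_i-1$ dividers on axis $i$. We assume $p_i\le n_i$ and write $p=\max_i p_i$. A divider *cuts* an interval or a tile if it separates two of its elements.

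**Metrics:** As in [18], every rectangular subarray $Q$ has a *heft* $h(Q)\ge0$, with $h(\emptyset)=0$. The value $f(H)$ of a partitioning $H$ is the sum of the hefts of its tiles. If a divider $u$ cuts $Q$ into $Q_1$ and $Q_2$, its *gain* is
$$g(Q,u)=h(Q)-h(Q_1)-h(Q_2).$$
The heft is *superadditive* if all gains are nonnegative, so that adding dividers never increases $f$. This holds whenever $h(Q)$ is the minimum, over a fixed family of models, of a sum of losses over the entries of $Q$.

We call a superadditive heft *complementary* if
$$g(Q,u)\le g(Q',u)+g(Q'',u)$$
whenever $Q$ is cut into $Q'$ and $Q''$ by a divider on an axis other than that of $u$. In words, cutting along one axis never makes a cut along another axis less useful. Both examples have this property (Lemma 5.1).

**Tile Heft Queries:** Our algorithms access $A$ by asking for hefts, at cost $t_Q$ per query, and we count arithmetic operations at unit cost. For SUM-SUM-SQRDEV, all numbers that arise are rationals of polynomial length.

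**Problem Statement:** Given $A$ and $p_1,\dots,p_d$, let OPT be the minimum value of a $p_1\times\dots\times p_d$ partitioning. An *$(\alpha,\beta)$-approximation* is a partitioning with at most $\alpha p_i$ intervals on each axis $i$ and value at most $\beta\cdot\mathrm{OPT}$. It has at most $\alpha^d p_1\cdots p_d$ tiles.

## 3 Contributions of this Paper

All our algorithms are deterministic and run in polynomial time. The lower bounds in (1)–(3) are for SUM-SUM-SQRDEV and assume SSEH and P $\neq$ NP.

(1) **A trade-off independent of the dimension:** For complementary hefts, we compute an $(\alpha,\beta)$-approximation whenever
$$\frac1\alpha+\frac1\beta\le1 .$$
For twice the optimal error, this reduces the factor in the number of tiles from about $(2d)^d$ to $2^d$. Every pair $\alpha,\beta\ge1$ that violates the inequality is unachievable in some fixed dimension (Theorems 1 and 4(b)).

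(2) **The cost of high accuracy:** For every superadditive heft and fixed $d$, we achieve value $(1+\epsilon)\mathrm{OPT}$ with $O(\epsilon^{1-d})\,p_1\cdots p_d$ tiles. A factor $\Omega(\epsilon^{1-d}/\log^d(1/\epsilon))$ is necessary, even if the algorithm may choose the shape of its grid. In two dimensions the answer is therefore $1/\epsilon$ up to logarithmic factors, compared with the earlier bound of $O(1/\epsilon^2)$ (Theorems 2 and 4(c)).

(3) **The threshold without additional dividers:** No ratio below $d$ is achievable with $\alpha=1$, so optimizing each axis separately is best possible. The case $d=2$ confirms the expectation in [18] (Theorems 3 and 4(a)).

(4) **Hardness without SSEH:** For some $c>0$, computing a $(1,1+c)$-approximation for SUM-SUM-SQRDEV in two dimensions is NP-hard (Theorem 5).

## 4 Related Work

**Applications:** Rectangular and grid histograms are discussed in [17, 18]. In one dimension, V-optimal histograms are computed exactly by dynamic programming [13]. Maximizing mutual information over grids underlies the maximal information coefficient [22].

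**Hardness:** Grigni and Manne [11] proved the factor-2 lower bound for the maximum load. For SUM-SUM-SQRDEV, the only earlier lower bound for grids that we know of is the NP-hardness of exact optimization [18]. For the related problem of stabbing boxes by axis-parallel hyperplanes, the ratio $d$ of Gaur, Ibaraki and Krishnamurti [9] was recently shown to be optimal by Elbassioni, Gajjala and Ray [6], using the hardness of Unique Games.

**Algorithmic Results:** The closest result is Theorem 3 of [18]. Carried out for general $d$ and $\beta$, its argument gives any $\alpha>d\beta/(\beta-1)$, and we know of no later improvement. The theorem is stated for monotonic hefts, but its proof adds up the hefts of several tiles inside one optimal tile, which requires superadditivity. Treating the axes separately is a standard approach in tensor approximation and co-clustering [5, 14, 19]. Our Theorem 3 is that argument in the present setting.

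**Techniques:** Like [18], which builds on [3, 4], we reweight dividers and cut at weighted quantiles. The analysis of the weights is standard [2]. The curve $1/\alpha+1/\beta=1$ is familiar from threshold rounding; see, e.g., [12]. Our new ingredients are a rule that charges each unit of error to only one axis, and a sparse random refinement over several scales.

Our reduction starts from SSEH [20] and uses randomly permuted tuples of vertices, following Raghavendra, Steurer and Tulsiani [21]. The three gaps that we need have close relatives for graphs and hypergraphs:

- Gandhi and Kortsarz [8] obtain the factor 2 for minimizing the number of edges touched by a set.
- Manurangsi [15] proves a gap for hypergraph bisection that resembles the one behind Theorem 4(b).
- Ghoshal and Lee [10] prove essentially the densest-subhypergraph gap behind Theorem 4(c).

We transfer such gaps to arrays, and derive the versions we need from a single moment inequality. That inequality is an analogue of hypercontractivity and of the "It Ain't Over Till It's Over" theorem [16]. The idea of controlling a martingale through a level-1 inequality is taken from Eldan, Wigderson and Wu [7].

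## 5 Approximation Algorithms

We first compute a sequence of nested partitionings together with a lower bound on OPT. Both of our main algorithms select their output from this sequence. Throughout the section $h$ is superadditive. We let $\kappa=1$ if $h$ is known to be complementary, and $\kappa=d$ otherwise.

### 5.1 Preliminaries

Given a positive product measure $\pi$ on the index set, the *relative entropy* heft is
$$h(Q)=\sum_{z\in Q}A[z]\ln\frac{A[z]\,\pi(Q)}{\pi(z)\,A(Q)},$$
where $A(Q)$ is the sum of the entries in $Q$. Suppose $A$ is a probability distribution. For uniform $\pi$, the value $f$ is the divergence of $A$ from its histogram. If $d=2$ and $\pi$ is the product of the marginals of $A$, then $f$ is the loss in Example 2.

**Lemma 5.1** *The SUM-SUM-SQRDEV and relative entropy hefts are complementary.*

**Proof:** Let $S_1,S_2$ be the sums of the entries of $Q$ on the two sides of $u$, and let $S=S_1+S_2$. Let $\lambda$ be the fraction of $Q$ on the first side, measured by cardinality for the first heft and by $\pi$ for the second. The two gains are
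$$\frac{(S_1-\lambda S)^2}{\lambda(1-\lambda)|Q|}\qquad\text{and}\qquad S_1\ln\frac{S_1}{\lambda S}+S_2\ln\frac{S_2}{(1-\lambda)S}.$$
For fixed $\lambda$, both are nonnegative, convex and homogeneous of degree one in $(S_1,S_2,|Q|)$, and hence subadditive. A cut along another axis leaves $\lambda$ unchanged and splits this vector into two summands. ■

Applying the definition one divider at a time gives the following property of complementary hefts.

(∗) *If $H\subseteq H'$ have the same dividers on axis $i$, then adding a set of dividers on axis $i$ lowers $f(H')$ by at least as much as it lowers $f(H)$.*

Suppose now that the dividers have positive weights, with total $W_i$ on axis $i$. For $0<\theta<1$, let $q_i(\theta)$ be the first divider at which the cumulative weight reaches $\theta W_i$. Put $q_i(0)=0$ and $q_i(1)=n_i$.

**Definition 5.1** *Given integers $m_1,\dots,m_d\ge1$ and $L\ge0$, the* hierarchy *of the weights is the sequence $H^0\subseteq\dots\subseteq H^L$ in which $H^\ell$ divides axis $i$ at the points $q_i(j/(m_i2^\ell))$, $0<j<m_i2^\ell$.*

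We keep empty intervals, so that each interval below level $L$ has exactly two children. Intervals and tiles on different levels are regarded as distinct. By construction, the dividers that cut a level-$\ell$ interval on axis $i$ have total weight at most $W_i/(m_i2^\ell)$. We write
$$C=f(H^0),\qquad \Delta_\ell=f(H^\ell)-f(H^{\ell+1})\quad(\ell<L),\qquad \Delta_L=f(H^L).$$
The numbers $\Delta_\ell$ are nonnegative and sum to $C$.

**Lemma 5.2** *One can assign charges $c(I)$ to the intervals of a hierarchy such that*

*(a) each charge on level $\ell$ lies in $[0,\Delta_\ell]$, and the charges on level $\ell$, over all axes, sum to at most $\kappa\Delta_\ell$;*

*(b) every partitioning $G$ satisfies $f(G)\ge C-\sum_{I\text{ cut by }G}c(I)$.*

**Proof:** First let $\kappa=d$. For a tile $Q$ of the hierarchy, let $\Delta(Q)$ be $h(Q)$ minus the hefts of its children, where tiles on level $L$ have no children. Let $c(I)$ be the sum of $\Delta(Q)$ over the tiles on the level of $I$ that have $I$ as a side. Each tile has $d$ sides, which gives (a).

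For (b), let $f_Q(G)$ be the total heft of the pieces into which $G$ cuts $Q$. We claim that $f_Q(G)$ is at least the sum of $\Delta(Q')$ over the descendants $Q'$ of $Q$, including $Q$, that $G$ does not cut. This holds with equality if $Q$ is not cut, and trivially if $Q$ is cut and lies on level $L$. In the remaining case, superadditivity gives $f_Q(G)\ge\sum f_{Q'}(G)$, with the sum over the children, and the claim follows by induction. Summing over level 0 gives $f(G)\ge\sum_{Q\text{ not cut}}\Delta(Q)$. The $\Delta(Q)$ sum to $C$, and every tile that is cut has a side that is cut. This proves (b).

Now let $h$ be complementary, and let $H^{L+1}$ be the set of all dividers. Starting from $H^0$, process the intervals level by level, and axis by axis within a level. To process a level-$\ell$ interval $I$, insert the dividers of $H^{\ell+1}$ that cut it. Let $c(I)$ be the resulting decrease in $f$. The charges on level $\ell$ sum to $f(H^\ell)-f(H^{\ell+1})\le\Delta_\ell$, which gives (a).

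For (b), repeat the process but skip the intervals that $G$ does not cut. If $G$ cuts $I$, it cuts all ancestors of $I$. Hence $I$ is an interval of the current partitioning when its turn comes. At that time, the dividers on the other axes are a subset of those present in the first run. By (∗), applied to the slab of the array determined by $I$, the decrease is at most $c(I)$.

The final partitioning contains $G$. Indeed, a divider of $G$ that first appears in $H^{\ell+1}$ cuts a level-$\ell$ interval, and is inserted when that interval is processed. So $f(G)$ is at least the final value, and (b) follows. ■

### 5.2 Computing a Hierarchy

**The Algorithm:** For a divider $u$, let $c(u)$ be the sum of the charges of the intervals that $u$ cuts. There is at most one such interval per level, so $c(u)\le C$. Fix $\gamma\in(0,1)$, let $a=\max_i(p_i-1)/m_i$, and define the *score* of a hierarchy as
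$$\Phi=(1-2\gamma)C-\kappa a\sum_{\ell=0}^L2^{-\ell}\Delta_\ell .$$

Algorithm *SUM-Hierarchy*.

> (1) Give every divider weight 1.
>
> (2) Repeat $T=\lceil\gamma^{-2}p\ln N\rceil$ times:
>
> - (a) Compute the hierarchy of the current weights. If $C=0$, return it.
> - (b) Compute its charges and its score.
> - (c) Multiply the weight of each divider $u$ by $1+\gamma c(u)/C$.
>
> (3) Return the hierarchy with the smallest score.

**Analysis of the Algorithm.** We show that the smallest score is a lower bound on the optimum, and then bound the running time.

**Lemma 5.3** *The returned hierarchy satisfies $\Phi\le\mathrm{OPT}$.*

**Proof:** This is clear if $C=0$ occurs. Otherwise, index all quantities by the iteration $t$. Let $y_{i,t}$ be the average of $c_t(u)/C_t$ over the dividers on axis $i$, under the current weights. Step (2c) multiplies $W_i$ by $1+\gamma y_{i,t}$. The dividers that cut a level-$\ell$ interval carry at most a fraction $1/(m_i2^\ell)$ of the weight, so Lemma 5.2(a) gives
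$$\sum_i(p_i-1)\,y_{i,t}\le\frac{\kappa a}{C_t}\sum_\ell2^{-\ell}\Delta_{\ell,t}=1-2\gamma-\frac{\Phi_t}{C_t}.$$
The final weight of a divider $u$ on axis $i$ is at most the final value of $W_i$. Taking logarithms, and using $(1-\gamma)x\le\ln(1+x)\le x$ for $0\le x\le\gamma$, we get
$$(1-\gamma)\sum_t\frac{c_t(u)}{C_t}\le\frac{\ln n_i}{\gamma}+\sum_ty_{i,t}.$$
Sum this over the dividers of an optimal partitioning $G$. By Lemma 5.2(b), $\sum_{u\in G}c_t(u)\ge C_t-\mathrm{OPT}$. Therefore
$$\sum_t\Big(1-\gamma-\frac{\mathrm{OPT}}{C_t}\Big)\le\frac{p\ln N}{\gamma}+\sum_t\Big(1-2\gamma-\frac{\Phi_t}{C_t}\Big).$$
Since $(p\ln N)/\gamma\le\gamma T$, it follows that $\sum_t(\Phi_t-\mathrm{OPT})/C_t\le0$. Some term of this sum is nonpositive. ■

Each iteration evaluates the tiles of $O(d(L+1))$ partitionings. In the complementary case this holds because all charges for one axis and one level are found by comparing two partitionings slab by slab. The running time is thus polynomial for the parameters used below.

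### 5.3 A Trade-off Independent of the Dimension

Our first result needs only one level. Its case $\kappa=d$ is essentially the bound of [18].

**Theorem 1** *For every fixed rational $\alpha>\kappa$, an $(\alpha,\alpha/(\alpha-\kappa))$-approximation can be computed in deterministic polynomial time. In particular, every complementary heft admits an $(\alpha,\alpha/(\alpha-1))$-approximation for such $\alpha>1$, in every dimension.*

**Proof:** Take $L=0$, $m_i=\lfloor\alpha p_i\rfloor$ and $\gamma=\kappa(\alpha-1)/(2\alpha^2p)$. Then
$$\frac{p_i-1}{m_i}\le\frac{p_i-1}{\alpha p_i-1}=\frac1\alpha-\frac{\alpha-1}{\alpha(\alpha p_i-1)}\le\frac1\alpha-\frac{2\gamma}{\kappa}.$$
Thus $2\gamma+\kappa a\le\kappa/\alpha$. Lemma 5.3 gives $(1-\kappa/\alpha)f(H^0)\le\mathrm{OPT}$, and we output $H^0$. ■

### 5.4 Approximating the Metric within $1+\epsilon$

Lemma 5.3 says, roughly, that the optimum saves at most a fraction $\kappa a2^{-\ell}$ of the error on level $\ell$. If we refine a random fraction $t$ of the intervals on each axis, we save a fraction $t^d$. So we can match the optimum level by level while refining only a few intervals deeply.

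**The Algorithm:** Given $0<\epsilon\le1$, let
$$r=(8/\epsilon)^{1/d},\qquad L=\lceil\log_2r\rceil,\qquad e_\ell=r^{1-d}2^{-\ell},\qquad t_\ell=e_\ell^{1/d}.$$

Algorithm *SUM-Refine*.

> (1) Run *SUM-Hierarchy* with $m_i=\lfloor\kappa r^{d-1}p_i\rfloor$ and $\gamma=\epsilon/8$.
>
> (2) For each axis $i$, choose $z_i\in\{0,\dots,m_i-1\}$ uniformly and independently.
>
> (3) Define the *depth* of the $j$-th level-0 interval on axis $i$ as the number of $\ell<L$ with $(j+z_i)\bmod m_i<\lceil t_\ell m_i\rceil$.
>
> (4) Replace each level-0 interval of depth $\lambda$ by its descendants on level $\lambda$. Return the resulting partitioning $H$.

**Lemma 5.4** *$H$ has at most $7m_i$ intervals on axis $i$.*

**Proof:** Exactly $\lceil t_\ell m_i\rceil$ intervals have depth greater than $\ell$. The number of intervals of $H$ is therefore at most
$$m_i+\sum_{\ell<L}2^\ell\lceil t_\ell m_i\rceil\le m_i+m_i\sum_{\ell<L}(2^\ell/r)^{1-1/d}+2^L .$$
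Since $2^{L-1}<r$ and $d\ge2$, the last sum is less than $1/(1-2^{-1/2})<4$. Moreover, $m_i\ge\lfloor r\rfloor\ge2^{L-1}$. ■

**Lemma 5.5** *$\mathbb E f(H)\le(1+\epsilon)\mathrm{OPT}$.*

**Proof:** For a level-0 tile $Q$, let $\lambda(Q)$ be the minimum depth of its sides. Inside $Q$, the partitioning $H$ refines $H^{\lambda(Q)}$. Hence
$$f(H)\le C-\sum_Q\ \sum_{\ell<\lambda(Q)}\big(f_Q(H^\ell)-f_Q(H^{\ell+1})\big).\tag{1}$$
The shifts are independent, so $\Pr[\lambda(Q)>\ell]\ge t_\ell^d=e_\ell$ for $\ell<L$. The right side of (1) thus has expectation at most $C-\sum_{\ell<L}e_\ell\Delta_\ell$.

We have $m_i\ge\kappa r^{d-1}(p_i-1)$, and so $\kappa a2^{-\ell}\le e_\ell$. By Lemma 5.3,
$$(1-2\gamma)C-\sum_{\ell\le L}e_\ell\Delta_\ell\le\mathrm{OPT}.\tag{2}$$
Since $e_L\le r^{-d}=\epsilon/8$, the expectation is at most $\mathrm{OPT}+3\epsilon C/8$. Finally, $2\gamma\le1/4$ and $e_\ell\le8^{-1/2}<3/8$, so (2) also gives $3C/8\le\mathrm{OPT}$. ■

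**Theorem 2** *For every superadditive heft and fixed $\epsilon\in(0,1]$, a $\big(7\kappa(8/\epsilon)^{1-1/d},\,1+\epsilon\big)$-approximation can be computed in deterministic polynomial time. It has at most $(7\kappa)^d(8/\epsilon)^{d-1}p_1\cdots p_d$ tiles.*

**Proof:** Fix $z_1,\dots,z_d$ in turn, each time minimizing the conditional expectation of the right side of (1). These expectations can be computed because each event $\lambda(Q)>\ell$ is an intersection of independent events, one per axis. Now apply Lemma 5.4 and the proof of Lemma 5.5. ■

With $\kappa=d$, and for fixed $d$ and $\epsilon$, the hierarchy has $O(p_1\cdots p_d)$ tiles. The number of operations is then
$$O\big((n_1+\dots+n_d+p_1\cdots p_d\,t_Q)\,p\log N\big),$$
as in [18].

### 5.5 Partitioning without Additional Dividers

**Theorem 3** *For every complementary heft, a $(1,d)$-approximation can be computed in polynomial time.*

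**Proof:** For a set $D$ of dividers on axis $i$, let $f_i(D)$ be the value of $D$ together with all dividers on the other axes. This is a sum over the intervals of $D$. Dynamic programming therefore finds a minimizer $D_i$ with at most $p_i$ intervals, and superadditivity gives $f_i(D_i)\le\mathrm{OPT}$.

Let $H=\bigcup_iD_i$, and let $f_0\ge0$ be the value of the set of all dividers. Add the missing dividers to $H$, one axis at a time. By (∗), step $i$ lowers the value by at most $f_i(D_i)-f_0$. Hence $f(H)\le f_0+\sum_i(f_i(D_i)-f_0)\le d\cdot\mathrm{OPT}$. ■

### 5.6 Discussion and Extensions

For the hefts in Lemma 5.1, a tile without nonzero entries has heft zero and need not be examined. The algorithms of Theorems 1 and 2 then run in time polynomial in $d$, $\sum_in_i$ and the number of nonzero entries. In particular, $d$ may be part of the input.

Some condition beyond superadditivity is needed in order to have $\alpha<d$. Given a family of boxes, let $h(Q)$ count the boxes contained in $Q$. This heft is superadditive, and a partitioning has value zero exactly when it stabs every box. By trying all $p_1,\dots,p_d$, an $(\alpha,\beta)$-approximation with $\alpha<d$ and any finite $\beta$ would beat the stabbing threshold of [6].

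## 6 Hardness Results

For a regular edge-weighted graph on a vertex set $V$, the *expansion* of $S\subseteq V$ is the probability that one step of the random walk, started uniformly in $S$, leaves $S$.

**Small Set Expansion Hypothesis [20].** *For every $\eta>0$ there is $\delta\in(0,1/2]$ such that it is NP-hard to distinguish the following two cases.*

- *YES: some set of $\delta|V|$ vertices has expansion at most $\eta$.*
- *NO: every set of $\delta|V|$ vertices has expansion at least $1-\eta$.*

We may assume $\delta|V|\ge2$. A random set of this size retains the walk with probability at least $\delta/2$, so we may also assume $\delta\le2\eta$.

**Theorem 4** *Assume SSEH and P $\ne$ NP. For the SUM-SUM-SQRDEV metric in dimension $d\ge2$, no polynomial-time algorithm computes any of the following:*

*(a) a $(1,\beta)$-approximation, for fixed $\beta<d$;*

*(b) an $(\alpha,\beta)$-approximation, for fixed $\alpha>1$ and $\beta<\alpha/(\alpha-1)$, if $d$ is large enough in terms of $\alpha$ and $\beta$;*

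*(c) a partitioning of any shape with value at most $(1+\epsilon)\mathrm{OPT}$ and at most $B\,p_1\cdots p_d$ tiles, for fixed $0<\epsilon\le e^{-4d}$ and*
$$B=\frac{\epsilon^{1-d}}{(4e^4\ln(1/\epsilon))^d}.$$

All three parts use the same reduction, with different parameters.

### 6.1 The Reduction

The reduction has parameters $d$, $\mu>0$ and $\rho\in(0,1)$. These and all other constants are fixed before $\eta$. Asymptotic notation refers to $\eta\to0$, uniformly over the graphs and functions involved. Let
$$R=\lceil\mu/\delta\rceil,\qquad k=\lfloor\rho R\rfloor,\qquad m=\lceil1/\eta\rceil,\qquad X=V^R.$$

Define a distribution $\nu$ on $X^d$ as follows. Choose $v\in V^k$ uniformly. Given $v$, generate $x_1,\dots,x_d$ independently. Each is obtained by taking one random step from every coordinate of $v$, appending $R-k$ uniform vertices, and permuting the $R$ vertices at random. Each $x_i$ is uniform on $X$. For a symmetric function $F$ on $X$, put
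$$M_F(v)=\mathbb E[F(x_1)\mid v].$$

Each axis of the array has length $n=m|X|$. It consists of one block of consecutive indices $(x,1),\dots,(x,m)$ for every $x\in X$. The entries are
$$A[(x_1,j_1),\dots,(x_d,j_d)]=1+(-1)^{j_1+\dots+j_d}\sqrt{\nu(x_1,\dots,x_d)} .$$
Since $R$ and $m$ are constants, the array has polynomial size. We call $f(H)/m^d$ the *cost* of $H$.

**Lemma 6.1** *(a) If $U\subseteq X$ has density $\omega$, then some partitioning with at most $(\omega+1/m)n$ intervals per axis has cost at most $1-\nu(U^d)$.*

*(b) For every partitioning with $q_i$ intervals on axis $i$, there are symmetric functions $F_i:X\to[0,1]$ with $\mathbb EF_i\le q_i/n+1/m$ such that the cost is at least $1-\mathbb E_v\prod_iM_{F_i}(v)$.*

**Proof:** Consider a partitioning that contains all block boundaries. Let $\chi(I)=1/|I|$ if $|I|$ is odd, and $\chi(I)=0$ otherwise. A tile $I_1\times\dots\times I_d$ in block $(x_1,\dots,x_d)$ has heft
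$$\nu(x_1,\dots,x_d)\Big(\prod_i|I_i|-\prod_i\chi(I_i)\Big).$$
Let $\theta_i(x)\in[0,1]$ be $1/m$ times the sum of $\chi(I)$ over the intervals in block $x$ of axis $i$. Then the cost is exactly $1-\mathbb E_\nu\prod_i\theta_i(x_i)$.

For (a), use the block boundaries and all dividers inside the blocks of $U$. Then $\theta_i=1$ on $U$.

For (b), add the block boundaries, which does not increase the cost. There are now at most $q_i+|X|$ intervals on axis $i$, so $\mathbb E\theta_i\le q_i/n+1/m$. Let $F_i$ be the average of $\theta_i$ over all permutations of the coordinates. The claim follows because $x_1,\dots,x_d$ are independent given $v$. ■

To obtain rational entries, round each square root down with relative error at most $\eta$. This changes the hefts in the preceding proof by a factor $1+o(1)$, which does not affect any of the gaps below.

**Lemma 6.2** *There are integers $p_{\rm hit}=(1-e^{-\mu}+o(1))n$ and $p_{\rm miss}=(e^{-\mu}+o(1))n$, computable from the input, such that in a YES instance*

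*(a) cost at most $e^{-\rho\mu}+o(1)$ is achievable with $p_{\rm hit}$ intervals per axis, and*

*(b) cost at most $\rho\mu+d(1-\rho)\mu+o(1)$ is achievable with $p_{\rm miss}$ intervals per axis.*

**Proof:** Let $S$ be the set with small expansion. For (a), apply Lemma 6.1(a) to the set $U$ of tuples that meet $S$, whose density is $1-(1-\delta)^R$. With probability $1-e^{-\rho\mu}+o(1)$, the tuple $v$ meets $S$. Its first vertex in $S$ is then uniform in $S$. All $d$ steps from this vertex stay in $S$ with probability at least $1-d\eta$.

For (b), use the tuples that avoid $S$. If some $x_i$ meets $S$, then $v$ meets $S$, or a step enters $S$ from outside, or an appended vertex lies in $S$. These events have probability at most $k\delta$, $dk\eta\delta$ and $d(R-k)\delta$, respectively. ■

### 6.2 A Moment Inequality for NO Instances

Let $P$ be the random-walk operator of the graph. Norms and inner products refer to the uniform probability measure on $V$.

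**Lemma 6.3** *In a NO instance, let $\varphi:V\to[-1,1]$ be supported on at most $K\delta|V|$ vertices, where $K$ is an integer. Then $\|P\varphi\|_2^2\le12K^2\eta\delta$.*

**Proof:** Let $S$ and $S'$ have size $\delta|V|$, and let $U\supseteq S\cup S'$ have size $2\delta|V|$. A random half of $U$ contains any two given vertices of $U$ with probability at least $1/6$. Every half $U'$ satisfies $\langle1_{U'},P1_{U'}\rangle\le\eta\delta$. Therefore
$$\langle1_{S'},P1_S\rangle\le\langle1_U,P1_U\rangle\le6\eta\delta.$$
Choose $S'$ to consist of the vertices where $P1_S$ is largest. Then $P1_S\le6\eta$ outside $S'$. Since $P1_S\le1$ and its mean is $\delta$, we get $\|P1_S\|_2^2\le12\eta\delta$. Now cover the support of $\varphi$ by $K$ such sets $S$ and use the triangle inequality. ■

**Lemma 6.4** *Fix $b\in(0,1)$ and reals $s,s_0$, both greater than 1 or both negative, with*
$$1-1/s_0=(1-\rho)^2(1-1/s).$$
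*In a NO instance, every symmetric $F:X\to[b,1]$ satisfies*
$$\mathbb E_v\,M_F(v)^s\le(\mathbb EF)^{s_0}+o(1).$$
*If $s>1$, the same holds for every symmetric $F:X\to[0,1]$.*

**Proof:** We reveal $v$ one coordinate at a time. Expansion will show that the resulting martingale has negligible third moments, and symmetry will bound its variance.

Since $F$ is symmetric, we can ignore the random permutation. Write $x_1=(u_1,\dots,u_R)$, where $u_j$ is the step from $v_j$ for $j\le k$. Let $M_j=\mathbb E[F(x_1)\mid v_1,\dots,v_j]$, so that $M_0=\mathbb EF$ and $M_k=M_F$.

Fix $j<k$ and $v_1,\dots,v_j$, and put $M=M_j$ and $r=R-j\ge(1-\rho)R$. Averaging $F$ over $u_1,\dots,u_j$ gives a symmetric function $F'$ of $r$ independent uniform vertices, with mean $M$. Define
$$\varphi(u)=\mathbb E[F'\mid u_{j+1}=u]-M.$$
The next increment of the martingale is $Y=M_{j+1}-M_j=(P\varphi)(v_{j+1})$. The functions $\varphi(u_i)$, $i>j$, are projections of $F'-M$ onto mutually orthogonal subspaces. Hence $r\|\varphi\|_2^2\le1$.

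*Third moment.* Let $\tau=\eta^{1/5}$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ equals $\varphi$ wherever $|\varphi|\le\tau$ and is zero elsewhere. The support of $\varphi_2$ has density at most $1/(\tau^2r)=O(\delta/\tau^2)$. By Lemma 6.3,
$$\|P\varphi_2\|_2^2=O(\eta\delta/\tau^4)=O(\tau/R).$$
Since $|P\varphi_1|\le\tau$ and $|P\varphi_2|\le1$, it follows that
$$\mathbb E|Y|^3\le4\big(\tau\|\varphi_1\|_2^2+\|P\varphi_2\|_2^2\big)=o(1/R),\qquad \mathbb EY^2\le\|\varphi_1\|_2^2+o(1/R).\tag{3}$$

*Variance.* Let $\sigma^2=r\|\varphi_1\|_2^2$ and $Z=\sum_{i>j}(\varphi_1(u_i)-\mathbb E\varphi_1)$. Then $\mathbb E[F'Z]=r\langle\varphi,\varphi_1\rangle=\sigma^2$. Take $\theta=1/(2M)$. Once $\tau\le b$, every summand of $\theta Z$ has absolute value at most 1. The bound $e^y\le1+y+y^2$ for $|y|\le1$ then gives $\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2}$. Jensen's inequality for the density $F'/M$ yields
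$$e^{\theta\sigma^2/M}\le\mathbb E[F'e^{\theta Z}]/M\le e^{\theta^2\sigma^2}/M .$$
Thus $\sigma^2\le4M^2\ln(1/M)$. With $t=j/R$, we obtain from (3) that
$$\mathbb EY^2\le\frac{4M^2\ln(1/M)}{(1-t)R}+o(1/R).\tag{4}$$

*A moving exponent.* Define $s(t)$ on $[0,\rho]$ by
$$1-1/s(t)=(1-1/s_0)/(1-t)^2.$$
The right side is positive and stays on one side of 1. So $s(t)$ is smooth and $s(t)(s(t)-1)>0$. Moreover, $s(0)=s_0$, $s(\rho)=s$, and
$$s'(t)=\frac{2s(t)(s(t)-1)}{1-t}.$$
The function $\Psi(t,M)=M^{s(t)}$ has bounded derivatives up to order three on $[0,\rho]\times[b,1]$. By Taylor's theorem, $\mathbb EY=0$, (3) and (4),
$$\mathbb E\,\Psi\Big(t+\frac1R,M+Y\Big)-\Psi(t,M)\le\frac{M^{s(t)}\ln(1/M)}{R}\Big(\frac{2s(t)(s(t)-1)}{1-t}-s'(t)\Big)+o(1/R).$$
The expression in parentheses vanishes. Summing over $j<k$ and using $k/R=\rho-o(1)$ proves the first statement.

For the second statement, apply the first to $\max(F,b)$. This gives the bound $(\mathbb EF+b)^{s_0}+o(1)$ for every fixed $b>0$. ■

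### 6.3 Proof of Theorem 4

In each part, the value of the algorithm's output distinguishes YES from NO instances once $\eta$ is small enough. In a NO instance, $F_1,\dots,F_d$ denote the functions that Lemma 6.1(b) associates with the output.

**Part (a).** Fix a small $\xi>0$ and let $\rho=1-\xi/d$. Let $s_0>1$ correspond to $s=2$ in Lemma 6.4. Choose $\mu$ so small that $1-e^{-\mu}>(1-\xi)\mu$ and $d\mu^{s_0-1}\le\xi$. Set every $p_i=p_{\rm miss}$. In a YES instance, the optimal cost is at most $(1+\xi)\mu+o(1)$.

In a NO instance, $1-F_i$ has mean at least $(1-\xi)\mu$. Scale it down to a function $G_i$ with exactly this mean. Then $M_{F_i}\le1-M_{G_i}$, so the cost is at least
$$1-\mathbb E\prod_i(1-M_{G_i})\ge\sum_i\mathbb EM_{G_i}-\sum_{i<j}\mathbb E[M_{G_i}M_{G_j}].$$
By Cauchy–Schwarz and Lemma 6.4, each term of the last sum is at most $\mu^{s_0}+o(1)$. The cost is therefore at least $d(1-2\xi)\mu-o(1)$. For small $\xi$, the ratio $d(1-2\xi)/(1+\xi)$ exceeds $\beta$.

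**Part (b).** Fix a small $\xi>0$. Choose $\mu$ with $1-e^{-\mu}=(1-2\xi)/\alpha$, and then $\rho$ with $e^{-\rho\mu}\le e^{-\mu}+\xi$. Let $s<0$ correspond to $s_0=-1$. Choose $b$ with $(2b)^{|s|}\le\xi^2/2$, and let $d$ be so large that $(1-b)^{d/2}\le\xi$. Set every $p_i=p_{\rm hit}$. In a YES instance, the optimal cost is at most $1-1/\alpha+3\xi+o(1)$.

In a NO instance, $\mathbb EF_i\le\alpha p_{\rm hit}/n+1/m\le1-\xi$. Let $G_i=\max(1-F_i,b)$. Lemma 6.4 gives
$$\mathbb EM_{G_i}^s\le1/\xi+o(1)\le2/\xi,$$
and so $\Pr[M_{G_i}\le2b]\le\xi$ by Markov's inequality. With probability at least $1-2\xi$, therefore, at least half of the indices $i$ satisfy $M_{G_i}>2b$. For these indices, $M_{F_i}\le1+b-M_{G_i}<1-b$. Hence
$$\mathbb E\prod_iM_{F_i}\le2\xi+(1-b)^{d/2}\le3\xi,$$
and the cost is at least $1-3\xi$. For small $\xi$, the ratio between the two cases exceeds $\beta$.

**Part (c).** Let $\Lambda=\ln(1/\epsilon)\ge4d$, $\rho=1/\Lambda$ and $\mu=4\epsilon\Lambda$. Set every $p_i=p_{\rm hit}$, which is at most $\mu n$. In a YES instance, the optimal cost is at most $e^{-4\epsilon}+o(1)\le1-3\epsilon$. The output then has cost less than $1-2\epsilon$.

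In a NO instance, suppose the output has $q_i\le n$ nonempty intervals on axis $i$. Then
$$\prod_i\mathbb EF_i\le\prod_i(q_i/n)+o(1)\le B\mu^d+o(1)=e^{-4d}\epsilon+o(1).$$
Take $s=d$. Then $1/s_0\le1/d+2\rho$, and so $s_0/d\ge1-2d/\Lambda\ge1/2$. By Hölder's inequality and Lemma 6.4,
$$\mathbb E\prod_iM_{F_i}\le\Big(\prod_i\mathbb EF_i\Big)^{s_0/d}+o(1)\le(e^{-4d}\epsilon)^{1-2d/\Lambda}+o(1)\le\epsilon+o(1),$$
where the last step uses $\epsilon^{-2d/\Lambda}=e^{2d}$. The cost is at least $1-\epsilon-o(1)>1-2\epsilon$. ■

Since $B\to\infty$ as $\epsilon\to0$, the gap in part (c) also shows that the error has to be approximated.

**Corollary 4.1** *Assume SSEH and P $\ne$ NP. For every fixed $d\ge2$, the minimum number of tiles needed to meet a given SUM-SUM-SQRDEV bound cannot be approximated within any constant factor in polynomial time.*

### 6.4 A Lower Bound without SSEH

**Theorem 5** *For some $c>0$, it is NP-hard to compute a $(1,1+c)$-approximation for SUM-SUM-SQRDEV in two dimensions.*

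**Proof:** Max-Cut is APX-hard on cubic graphs [1]. For a cubic graph on $\{1,\dots,n\}$, let $U$ be the minimum number of uncut edges in a bipartition. Then it is NP-hard to estimate $U$ within an additive $c_0n$, for some $c_0>0$.

Let $D$ be the $3\times3$ matrix with 2 on the diagonal and $-1$ elsewhere. Put $D_{vv}=2D$. If $u$ and $v$ are adjacent, let $D_{uv}$ be $D$ with its columns reversed. All other $D_{uv}$ are zero. With $\sigma=\lceil\sqrt n\,\rceil$, define a $3n\times3n$ array by
$$A[(u,i),(v,j)]=100n(u+v)+13(i+j)+\sigma D_{uv}[i,j],\qquad i,j\in\{1,2,3\},$$
and let $p_1=p_2=2n$.

Consider first a partitioning that contains all block boundaries. The rows and columns of $D_{uv}$ sum to zero, so its contribution to the error is orthogonal to that of $13(i+j)$. The value thus splits into two parts.

- The first part is $507n$ times a sum over all block rows and block columns. Each contributes $2$, $1/2$ or $0$ according to whether it contains zero, one or two inner dividers.
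- The second part comes from the $D_{uv}$. Each block row or block column accounts for at most $18(4+3)\sigma^2\le504n$ of it.

Using one inner divider everywhere gives $\mathrm{OPT}\le1011n^2$.

Omitting a block boundary places two entries that differ by at least $66n$ in one tile, which costs more than this. So an optimal partitioning contains all block boundaries, and we may assume that it has exactly $n$ inner dividers per axis. If one block row had no inner divider, another would have two. Moving one of them would lower the first part by $507n$ and raise the second by at most $504n$. Hence every block row, and likewise every block column, has exactly one inner divider.

Let $x_u,y_v\in\{1,2\}$ be the positions of these dividers. The error of $D$ is 9 if its row and column dividers have the same position, and $9+27/4$ otherwise. The value is therefore
$$507n^2+\sigma^2\Big(63n+\tfrac{27}{4}\big(4\,|\{v:x_v\ne y_v\}|+|\{(u,v)\text{ adjacent}:x_u=y_v\}|\big)\Big).$$
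Setting $y_v=x_v$ never increases this expression, because $v$ has only three neighbors. So $\mathrm{OPT}=507n^2+\sigma^2(63n+27U/2)$. A $(1+c)$-approximation determines $U$ within $O(cn)$, which is NP-hard for small $c$. ■

## 7 Concluding Remarks

Under SSEH, we have determined the trade-off between size and error for V-optimal grids in three settings. The bounds are exact when no additional dividers are allowed and when the guarantee must hold in all dimensions. They are tight up to logarithmic factors when the dimension is fixed and the error approaches the optimum. In the last setting, the same upper bound holds for every superadditive metric.

Several questions remain. There is a gap of $O(\log^d(1/\epsilon))$ between Theorems 2 and 4(c). For the densest subhypergraph problem, a logarithmic improvement over random selection is possible [10], so it may be the algorithm that can be improved. We also do not know the exact trade-off for a fixed dimension and a fixed $\alpha>1$, or whether Theorem 4 holds assuming only P $\ne$ NP. Finally, the constants in Theorem 2 have not been optimized, and for moderate accuracy Theorem 1 gives the better bound.
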